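# An exact trade-off between growth and noise for stochastic proximal iteration in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic proximal iteration is stable however fast the sampled functions grow. We ask whether it also keeps its mean-square convergence rate when the samples are convex and only their mean is strongly convex. For every growth bound on the local Lipschitz constants and every distribution of the gradient at the minimizer, we give a necessary and sufficient condition for the rate $k^{-\theta}$, $0<\theta\le1$, to hold on the resulting class of problems. The condition does not involve the dimension. For polynomial growth of degree $q$, the rate $1/k$ is guaranteed exactly when the gradient at the minimizer has a weak moment of order $q+2$. For exponential growth, the critical tail is $\exp(-a\sqrt t)$ with an explicit $a$. One exponential moment gives the rate $1/k$ for every growth bound. Without an exponential moment, there is a problem with a quadratic objective on which the method has no polynomial rate.

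## 1. Introduction

This paper concerns the problem

$$
w^*=\operatorname*{arg\,min}_{w\in H}F(w),\qquad F(w)=\mathbf E[f(w,\xi)],
$$

on a Hilbert space $H$. In supervised learning, $f(\cdot,\xi)$ is the loss on a random batch of data. A single batch often gives a loss that is flat in many directions or on large regions, even if $F$ is strongly convex.

*Stochastic proximal iteration* (SPI) is the implicit scheme

$$
w^{k+1}=w^k-\alpha_k\nabla f(w^{k+1},\xi^k).
$$

Its attraction is stability. If the step sizes are square summable and the *noise* $g=\nabla f(w^*,\xi)$ has finite variance, then the iterates are bounded in mean square, with no restriction on the growth of $f$. See Bianchi [3] and Asi & Duchi [1], and also the earlier work of Ryu & Boyd [10].

Eisenmann, Stillfjord & Williamson [4] proved that

$$
\mathbf E\big[\|w^k-w^*\|^2\big]\le \frac Ck \tag{1.1}
$$

in Hilbert space, under a hypothesis that pairs growth with noise. The local Lipschitz constant of $\nabla f(\cdot,\xi)$ may grow like a polynomial of degree $2^m-2$, provided that $g$ has $2^m$ moments. Does this exchange of moments for growth belong to their proof, or to the method? If it belongs to the method, how does it continue beyond polynomials?

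The answer depends on where the curvature of $F$ comes from. The assumptions in [4] make $f(\cdot,\xi)$ strongly convex with positive probability, and under conditions of that kind smoothness is not needed. Asi & Duchi [1, Section 5] prove this in $\mathbb R^d$ when the samples have matrix-valued convexity moduli with positive definite mean. Other results that place the curvature on individual samples are due to Patrascu & Necoara [7], Richtárik, Sadiev & Demidovich [9] and Pischke [8].

Less is known when curvature is assumed only of $F$. Patrascu [6] obtains the rate $1/k$ under a regularity condition that covers globally Lipschitz gradients. Tovmasyan et al. [12] allow general growth when $g=0$. For nonzero noise, they require the variance of $\nabla f(w,\xi)-g$ to be at most a constant times $\|w-w^*\|^2$. Results under local assumptions include the almost sure convergence and asymptotic normality in [1] and the last-iterate bounds of Zhu et al. [13]. As we will see, local assumptions and finite variance alone give no polynomial rate for the full mean-square error, which also counts the rare paths that travel far.

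We show that when only $F$ is $\mu$-strongly convex the exchange is real, and we determine it exactly. Let $L(r)$ bound the Lipschitz constant at distance $r$ from $w^*$, and let $\alpha_k=\eta/k$ with $\eta>1/(2\mu)$. Then (1.1) holds for all such problems with a given noise distribution if and only if

$$
\mathbf E\big[(\|g\|-G(k))_+^2\big]=O(1/k),\qquad G(k)=\mu\int_0^\infty\Big(\ln\frac{\mu k}{L(r)}\Big)_+\,\mathrm dr .
$$

Three cases are listed below.

| Growth of $L(r)$ | Condition for (1.1) on the whole class |
|---|---|
| $r^q$ | $\mathbf P(\Vert g\Vert>t)=O(t^{-q-2})$ |
| $\exp(br)$ | threshold at tails $\exp(-\sqrt{2bt/\mu})$ |
| arbitrary | $\mathbf E[\exp(c\Vert g\Vert)]<\infty$ for some $c>0$ |

The first row extends the rate of [4] to merely convex samples and shows that the exponents chosen there are then optimal. The other rows show that the pattern "the moments must match the growth" ends with polynomials. To our knowledge, neither direction of the criterion was known for unbounded $L$ and unbounded noise.

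Section 2 states the results. Section 3 contains four lemmas, which are combined in Section 4, where the lower bound is also proved. Section 5 evaluates the criterion in the three cases above, and Section 6 concludes.

## 2. Assumptions and main theorem

Let $(H,(\cdot,\cdot),\|\cdot\|)$ be a real separable Hilbert space, $H\neq\{0\}$, identified with its dual. Let $\xi,\xi^1,\xi^2,\dots$ be independent and identically distributed. We write $\mathbf E_{\xi^k}$ for the conditional expectation given $\xi^1,\dots,\xi^{k-1}$, and $\mathbf E[X;E]$ for the integral of $X$ over the event $E$. A sequence is *adapted* if its $k$th term is a measurable function of $\xi^1,\dots,\xi^k$. Further, $x_+=\max(x,0)$.

The scheme is

$$
w^{k+1}=w^k-\alpha_k\nabla f(w^{k+1},\xi^k),\qquad \alpha_k=\frac\eta k,\qquad w^1=w_1\in H. \tag{2.1}
$$

Fix $\mu>0$. A *growth function* is a continuous, strictly increasing and unbounded function $L\colon[0,\infty)\to[\mu,\infty)$.

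**Assumption 1.** The function $f$ is real-valued and jointly measurable, and it has the following properties.

- Almost surely, $f(\cdot,\xi)$ is convex, continuous and Gâteaux differentiable.
- The mean $F=\mathbf E[f(\cdot,\xi)]$ is finite and $\mu$-strongly convex, with minimizer $w^*$.
- The noise $g=\nabla f(w^*,\xi)$ satisfies $\sigma^2:=\mathbf E[\|g\|^2]<\infty$.
- Almost surely, for all $w\in H$,
$$\|\nabla f(w,\xi)-g\|\le L(\|w-w^*\|)\,\|w-w^*\|.$$

Dominated convergence gives $\nabla F=\mathbf E[\nabla f(\cdot,\xi)]$, so that $\mathbf E[g]=0$. The resolvents of $\nabla f(\cdot,\xi)$ are everywhere defined and non-expansive [2, Chapter 23], and the iterates are measurable as in [4, Lemma 3.1].

**Remark 2.1.** The last condition compares $w$ only with $w^*$. It holds for some growth function whenever $\nabla f(\cdot,\xi)$ has a deterministic Lipschitz constant on each ball. If these constants grow polynomially, then $L$ can be taken to be a polynomial of the same degree.

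For real $n\ge1$, let $\rho(n)=L^{-1}(\mu n)$ if $\mu n\ge L(0)$, and $\rho(n)=0$ otherwise. We define

$$
G(n)=\mu\int_0^\infty\Big(\ln\frac{\mu n}{L(r)}\Big)_+\mathrm dr=\mu\int_1^n\rho(u)\,\frac{\mathrm du}{u}. \tag{2.2}
$$

The two integrals agree by Fubini's theorem. The second shows that $s\mapsto G(\exp(s))$ is convex, that $G(1)=0$, and that $G(n)\le\mu\rho(n)\ln n$.

**Theorem 2.1.** *Let $L$ be a growth function, and let $\nu$ be a distribution on $H$ with mean zero and finite second moment. Let $0<\theta\le1$ and $\eta>\theta/(2\mu)$. The following are equivalent.*

*(i) For every $f$ that fulfills Assumption 1 with $g\sim\nu$, and for every $w_1$, the scheme (2.1) satisfies $\mathbf E[\|w^k-w^*\|^2]=O(k^{-\theta})$.*

*(ii) For $g\sim\nu$,*

$$
\Lambda:=\sup_{k\in\mathbb N}\ k^{\theta}\,\mathbf E\big[(\|g\|-G(k))_+^2\big]<\infty. \tag{2.3}
$$

*If (ii) holds, then $\mathbf E[\|w^k-w^*\|^2]\le Ck^{-\theta}$ for all $k$, where $C$ depends only on $\mu$, $\eta$, $\theta$, $L$, $\Lambda$ and $\|w_1-w^*\|$.*

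The necessity of (2.3) comes from a single problem, which exists already in dimension one.

**Theorem 2.2.** *Let $L$ and $\nu$ be as above. There is an $f$ that fulfills Assumption 1, with $g\sim\nu$ and $F(w)=\frac\mu2\|w\|^2$, and has the following property. For every $\eta>0$ and $w_1\in H$ there is a $C\ge1$ such that*

$$
\mathbf E\big[\|w^k-w^*\|^2\big]\ge\frac{\eta^2}{4}\,\mathbf E\big[(\|g\|-G(Ck))_+^2\big]
$$

*for all sufficiently large $k$.*

**Remark 2.2.** The threshold $\theta/(2\mu)$ cannot be lowered. For $f(w,\xi)=\frac\mu2\|w\|^2+(g,w)$ we have $\mathbf E[w^k]=\prod_{j<k}(1+\mu\eta/j)^{-1}w_1$, so the error is at least of order $k^{-2\mu\eta}$ if $w_1\ne0$.

**Remark 2.3.** Globally Lipschitz gradients are included. We have $G(k)\ge\mu\rho(k/3)$ for $k\ge3$. Hence any noise of finite variance satisfies (2.3) with $\theta=1$ if $L$ is chosen to increase slowly enough.

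The idea behind both theorems is the following. At distance $r$ from $w^*$, the curvature of $F$ may be carried by samples of probability about $\mu/L(r)$. At step $k$, the scheme can therefore rely only on the curvature inside the radius $\rho(k)$. A distant iterate moves inwards by about $\mu\alpha_k\rho(k)$ per step, and these moves add up to $\eta G(k)$. They must undo the displacement $\eta\|g\|$ of the first step, and the factor $\eta$ cancels.

For fast-growing $L$, replacing $G$ by $(1-\varepsilon)G$ changes the criterion. The proof must therefore keep the exact constant in the drift. It does so by showing that the fluctuations of the drift up to step $k$ are only of order $\rho(k)$.

## 3. Preliminaries

Assumption 1 is in force throughout this section. After a translation, $w^*=0$. We set

$$
\Gamma(r)=rL(r),\qquad D(w)=f(w,\xi)-f(0,\xi)-(g,w),\qquad A=\nabla D .
$$

The operator $A$ is monotone and satisfies

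$$
\|A(w)\|\le\Gamma(\|w\|),\qquad \mathbf E[(A(w),w)]\ge\mu\|w\|^2. \tag{3.1}
$$

Let $A_k$ and $g_k$ be the copies of $A$ and $g$ that belong to $\xi^k$. The resolvent $J_k=(I+\alpha_kA_k)^{-1}$ is non-expansive and fixes $0$, and the scheme reads

$$
w^{k+1}=J_k(w^k-\alpha_kg_k). \tag{3.2}
$$

We begin by refining the standard proof of cocoercivity, in which convexity is tested in the direction of the gradient (compare [2, Theorem 18.15]). The refinement charges each increment of the slope with the Lipschitz constant at the radius where it occurs.

**Lemma 3.1.** *Let $\|e\|=1$ and $\phi(r)=(A(re),e)$. Then, for $r\ge0$,*

$$
\|A(re)\|^2\le8\int_0^r\Gamma(u)\,\mathrm d\phi(u)\le 8L(r)\,(A(re),re). \tag{3.3}
$$

*Moreover, for every $t\ge0$ there is a deterministic $s(e,t)\in[0,t]$, measurable in $e$, such that $v=A(s(e,t)e)$ satisfies*

$$
\mathbf E[(v,e)]=\mu t,\qquad \|v\|\le\Gamma(t),\qquad \mathbf E[\|v\|^2]\le8\mu\int_0^t\Gamma(u)\,\mathrm du. \tag{3.4}
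$$

*Proof.* The function $\phi$ is the derivative of the differentiable convex function $r\mapsto D(re)$. It is therefore continuous and non-decreasing, and $\phi(0)=0$.

Suppose that $v=A(re)\ne0$, and choose $a\in(0,r)$ with $2\Gamma(a)=\|v\|$. For $z=av/\|v\|$, (3.1) and convexity give

$$
\tfrac12a\Gamma(a)\ge D(z)\ge D(re)+(v,z-re)=2a\Gamma(a)-\int_0^ru\,\mathrm d\phi(u).
$$

Since $\int_0^au\,\mathrm d\phi\le a\phi(a)\le a\Gamma(a)$, we get $\int_a^ru\,\mathrm d\phi\ge\frac12a\Gamma(a)$. Thus

$$
\int_0^r\Gamma\,\mathrm d\phi\ge L(a)\int_a^ru\,\mathrm d\phi\ge\tfrac12\Gamma(a)^2=\tfrac18\|v\|^2 .
$$

The second inequality in (3.3) holds because $\Gamma$ is increasing.

The mean $\bar\phi=\mathbf E[\phi]$ is continuous and non-decreasing, and $\bar\phi(u)\ge\mu u$. Let $s=s(e,t)\le t$ be the smallest solution of $\bar\phi(s)=\mu t$. It is measurable in $e$, because $s\le u$ if and only if $\bar\phi(u)\ge\mu t$. The first two claims in (3.4) are immediate, and (3.3) gives

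$$
\mathbf E[\|A(se)\|^2]\le8\int_0^s\Gamma(u)\,\mathrm d\bar\phi(u)\le8\int_0^s\Gamma\big(\bar\phi(u)/\mu\big)\,\mathrm d\bar\phi(u)=8\mu\int_0^t\Gamma(u)\,\mathrm du. \qquad\square
$$

Next we consider the iteration without noise. Once it is within a multiple of $\rho(n)$ at step $n$, it contracts at almost the rate of the gradient flow.

**Lemma 3.2.** *Let $0<\theta<2\mu\eta$ and $C_0\ge2$. There is an integer $T\ge2$, depending only on $\mu\eta$, $\theta$ and $C_0$, with the following property. If $n\in\mathbb N$, $z^n\in H$, $\|z^n\|\le C_0\rho(n)$ and $z^{k+1}=J_kz^k$ for $k\ge n$, then*

$$
\mathbf E[\|z^{Tn}\|^2]\le\tfrac14T^{-\theta}\|z^n\|^2 .
$$

*Proof.* We may assume $\rho(n)>0$. Let $0<t<1$, and let $z\neq0$ satisfy $t\|z\|\le\rho(n)$. Put $u=A_k(J_kz)$ and $v=A_k(tz)$, so that $J_kz=z-\alpha_ku$. Monotonicity gives

$$
(1-t)(u-v,z)\ge\alpha_k(u-v,u)\ge\frac{\alpha_k}2\big(\|u\|^2-\|v\|^2\big).
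$$

Expanding $\|z-\alpha_ku\|^2$, we obtain

$$
\|J_kz\|^2\le\|z\|^2-2\alpha_k(v,z)+\frac{\alpha_k^2}{1-t}\|v\|^2 .
$$

By (3.3), $\|v\|^2\le8\mu n\,(v,z)$. By (3.1), the variable $Y=\alpha_k(v,z)/\|z\|^2$ satisfies $0\le Y\le\mu\eta n/k$ and $\mathbf E[Y]\ge t\mu\eta/k$. Given $p\ge1$, there is consequently an integer $S_0=S_0(t,p,\mu\eta)$ such that

$$
\|J_kz\|^{2p}\le(1-2tY)^p\|z\|^{2p}\le(1-2t^2pY)\|z\|^{2p}\qquad\text{for }k\ge S_0n .
$$

Since $\|z^k\|$ is non-increasing, we can iterate this. For $l\ge j\ge S_0n$ we get

$$
\mathbf E\big[\|z^l\|^{2p}\,\big|\,z^j\big]\le(j/l)^{2t^3p\mu\eta}\|z^j\|^{2p}\qquad\text{on }\{t\|z^j\|\le\rho(n)\}. \tag{3.5}
$$

Choose $t_1<1$ and an integer $d$ such that $\kappa=2t_1^3\mu\eta$ satisfies $(d-1)\kappa>d\theta$. First use (3.5) with $t=1/C_0$ and with $p$ so large that $\lambda=2C_0^{-3}p\mu\eta>d\theta$. For large integers $S$, Markov's inequality gives $\mathbf P(\|z^{Sn}\|>\rho(n))\le CS^{-\lambda}$, with $C$ independent of $n$ and $S$.

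On the complementary event, use (3.5) with $t=t_1$, $p=1$ and $j=Sn$. For $T=S^d$ this yields

$$
\mathbf E[\|z^{Tn}\|^2]\le\big(CS^{-\lambda}+S^{-(d-1)\kappa}\big)\|z^n\|^2 .
$$

The factor on the right is at most $\frac14S^{-d\theta}$ when $S$ is large. $\square$

We now turn to distant iterates. For a real sequence $x=(x_k)$, let

$$
\mathcal M(x)=\sup\Big\{\sum_{k=j}^lx_k:\ 1\le j\le l+1\Big\},
$$

where the empty sum is zero. If the weights $\omega_k>0$ are non-decreasing, summation by parts gives

$$
\sum_{k=j}^l\frac{x_k}{\omega_k}\le\frac{\mathcal M(x)}{\omega_j}. \tag{3.6}
$$

Let $e_k=w^k/\|w^k\|$, or a fixed unit vector if $w^k=0$. We measure the radial effect of the noise by

$$
N_k=\|e_k-\alpha_kg_k\|-1,\qquad X_k=\frac{k^{1/4}N_k}{\eta},\qquad M=\mathcal M(X).
$$

Put $c_k=k^{-3/4}$. The triangle inequality and Jensen's inequality give

$$
|X_k|\le c_k\|g_k\|,\qquad 0\le\mathbf E_{\xi^k}[X_k]\le\tfrac12\eta\sigma^2c_k^2 . \tag{3.7}
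$$

An adapted sequence $\zeta$ will be called *$B$-admissible* if $|\zeta_k|\le B$ and

$$
\big|\mathbf E_{\xi^k}[\zeta_k]\big|+\mathbf E_{\xi^k}[\zeta_k^2]\le\varepsilon_k
$$

for deterministic numbers $\varepsilon_k$ with $\sum_k\varepsilon_k\le B$. The next lemma is where $G$ enters.

**Lemma 3.3.** *Let $r\ge\max(1,\|w_1\|)$ and $n=L(r)/\mu$. There is a $B$-admissible sequence $\zeta$, with $B$ depending only on $\mu\eta$, such that $W=\mathcal M(\zeta)$ satisfies*

$$
\|w^K\|\le(3+6\mu\eta)\,r+\eta\,(M-G(n))_++r\Big(W-\mu\eta\ln\frac Kn\Big)_+ \tag{3.8}
$$

*almost surely, for all integers $K\ge n$.*

*Proof.* Let $t_k=\min(\rho(k),r)$, $s_k=s(e_k,t_k)$ and $v_k=A_k(s_ke_k)$. By (3.4),

$$
\alpha_k\|v_k\|\le\mu\eta\,r\min(1,n/k). \tag{3.9}
$$

Define

$$
\delta_k=\frac{\alpha_k}{r}\big(\mu t_k-(v_k,e_k)\big)+\frac{\alpha_k^2\|v_k\|^2}{2r^2},\qquad \omega_k=\max(1,k/n)^{1/4},\qquad \zeta_k=\omega_k\delta_k .
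$$

We first check admissibility. The variable $V_k=\omega_k\alpha_k\|v_k\|/r$ is at most $\mu\eta$, and the first term of $\delta_k$ has conditional mean zero. Hence $|\zeta_k|\le C$ and $|\mathbf E_{\xi^k}[\zeta_k]|+\mathbf E_{\xi^k}[\zeta_k^2]\le C\,\mathbf E_{\xi^k}[V_k^2]$, with $C=C(\mu\eta)$. By (3.4),

$$
\mathbf E_{\xi^k}[V_k^2]\le\frac{8\mu\eta^2}{r^2}\,\frac{\omega_k^2}{k^2}\int_0^{t_k}\Gamma(u)\,\mathrm du .
$$

If $u<t_k$, then $n_u=L(u)/\mu$ satisfies $1\le n_u<\min(k,n)$, so that $\omega_k^2\le(k/n_u)^{1/2}$. Since $\sum_{k>n_u}k^{-3/2}\le3n_u^{-1/2}$, these deterministic bounds sum to at most

$$
\frac{8\mu\eta^2}{r^2}\int_0^r\frac{3\,\Gamma(u)}{n_u}\,\mathrm du=12\mu^2\eta^2 .
$$

Next we claim that

$$
\|w^{k+1}\|\le\max\big(\|w^k\|,(3+\mu\eta)r\big)+N_k-\mu\alpha_kt_k+r\delta_k. \tag{3.10}
$$

Suppose that $\|w^k\|\ge3r$, and put $b=\|w^k\|-s_k-1\ge r$. We have $s_ke_k=J_k(s_ke_k+\alpha_kv_k)$. Comparing this with (3.2) gives

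$$
\begin{aligned}
\|w^{k+1}\|&\le s_k+\|e_k-\alpha_kg_k\|+\|be_k-\alpha_kv_k\|\\
&\le\|w^k\|+N_k-\alpha_k(v_k,e_k)+\frac{\alpha_k^2\|v_k\|^2}{2b},
\end{aligned}
$$

where we used $\sqrt{b^2+x}\le b+x/(2b)$. This implies (3.10).

If $\|w^k\|<3r$, then $\|w^{k+1}\|\le\|w^k-\alpha_kg_k\|\le3r+N_k$. In this case (3.10) follows because $r\delta_k-\mu\alpha_kt_k\ge-\mu\eta r$ by (3.9).

Let $j\le K$ be the last index with $\|w^j\|\le(3+\mu\eta)r$. It exists since $\|w_1\|\le r$. As $t_k$ is non-decreasing and at most $r$,

$$
\sum_{k=j}^{K-1}\frac{t_k}{k}\ge\sum_{k=j}^{K-1}\frac{t_{k+1}}k-r\ge\int_j^K\min(\rho(u),r)\,\frac{\mathrm du}u-r .
$$

Sum (3.10) from $j$ to $K-1$, and apply (3.6) to the terms $N_k$ and $\delta_k$. We find that

$$
\|w^K\|\le(3+2\mu\eta)r+\eta I_1+rI_2,
$$

where

$$
I_1=j^{-1/4}M-G(n)+G(\min(j,n)),\qquad I_2=\frac W{\omega_j}-\mu\eta\ln\frac K{\max(j,n)} .
$$

The function $a\mapsto\exp(-a/4)G(n)-G(n)+G(\exp(a))$ is convex on $[0,\ln n]$. Its values at the endpoints are $0$ and $n^{-1/4}G(n)\le\mu r\,n^{-1/4}\ln n\le2\mu r$. Therefore

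$$
I_1\le(M-G(n))_++2\mu r .
$$

With $Y=\ln(K/n)$, the function $y\mapsto W\exp(-y/4)-\mu\eta(Y-y)$ is convex on $[0,Y]$, and $I_2$ is its value at $y=\ln(\max(j,n)/n)$. Therefore

$$
I_2\le\max\big(W-\mu\eta Y,\ W\exp(-Y/4)\big)\le(W-\mu\eta Y)_++2\mu\eta .
$$

Together these bounds give (3.8). $\square$

The variables $M$ and $W$ depend on the same samples, and separating them by Hölder's inequality would lose the exact criterion. The last lemma shows that their tail bounds can nevertheless be multiplied. It plays the role of the higher moment bound in [4, Lemma 3.2]. The proof uses Lindley's recursion [5] and submultiplicative weights of the kind familiar from moments of Lévy processes [11, Section 25].

**Lemma 3.4.** *Let $\psi\colon[0,\infty)\to[0,\infty)$ be continuous, concave and non-decreasing, and suppose that $\mathbf E[(\|g\|-t)_+^2]\le\Lambda'\exp(-\psi(t))$ for all $t\ge0$. Let $\zeta$ be $B$-admissible, $W=\mathcal M(\zeta)$ and $\lambda>0$. Then, for $t,y\ge0$ and $h>0$,*

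*(a) $\mathbf E[(M-t)_+^2]\le C\exp(-\psi(t))$,*

*(b) $\mathbf P(W>y)\le C\exp(-\lambda y)$,*

*(c) $\mathbf P(M>t+h,\ W>y)\le Ch^{-2}\exp(-\psi(t)-\lambda y)$.*

*The constant $C$ depends only on $\psi$, $\Lambda'$, $\eta$, $B$ and $\lambda$.*

*Proof.* Let $M_0=W_0=0$, $M_k=(M_{k-1}+X_k)_+$ and $W_k=(W_{k-1}+\zeta_k)_+$. Then $M=\sup_kM_k$ and $W=\sup_kW_k$. The variables $Z_k=\cosh(\lambda W_k)$ satisfy

$$
Z_k\le Z_{k-1}d_k,\qquad d_k=\cosh(\lambda\zeta_k)+\tanh(\lambda W_{k-1})\sinh(\lambda\zeta_k).
$$

By admissibility and Taylor's formula,

$$
0<d_k\le C,\qquad \mathbf E_{\xi^k}[d_k]\le1+C\varepsilon_k,\qquad \mathbf E_{\xi^k}[(d_k-1)^2]\le C\varepsilon_k .
$$

In particular, $\mathbf E[Z_k]\le C$. Put $\gamma_k=\varepsilon_k+c_k^2$, which is summable. By (3.7) and the Cauchy–Schwarz inequality,

$$
\mathbf E_{\xi^k}[d_kX_k]\le C\gamma_k,\qquad \mathbf E_{\xi^k}[d_kX_k^2]\le C\gamma_k .
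$$

We will show that

$$
a_k=\sup_{t\ge0}\ \exp(\psi(t))\,\mathbf E\big[Z_k(M_k-t)_+^2\big]
$$

is bounded. We have $a_1\le C$, since $M_1\le\|g_1\|$ and $Z_1\le C$.

Let $k\ge2$ and $x=M_{k-1}-t$. Considering $x>-1$ and $x\le-1$ separately, we see that

$$
(M_k-t)_+^2\le x_+^2+2x_+X_k+X_k^2\mathbf 1_{\{x>-1\}}+(x+c_k\|g_k\|)_+^2\mathbf 1_{\{c_k\|g_k\|>1\}}. \tag{3.11}
$$

Multiply this by $Z_{k-1}d_k$ and take expectations. Both $x_+$ and $\mathbf 1_{\{x>-1\}}$ are at most $(x+2)_+^2$, and

$$
\mathbf E\big[Z_{k-1}(x+2)_+^2\big]\le C(1+a_{k-1})\exp(-\psi(t)).
$$

For $t\ge2$ this follows from $\psi(t)\le\psi(t-2)+\psi(2)$. For $t<2$ it follows from $(x+2)_+^2\le2M_{k-1}^2+8$. The first three terms of (3.11) thus contribute at most

$$
\big(a_{k-1}+C\gamma_k(1+a_{k-1})\big)\exp(-\psi(t)).
$$

For the last term, let $u=\min(\|g_k\|,t)$. Then

$$
(x+c_k\|g_k\|)_+^2\le2\big(M_{k-1}-(t-c_ku)\big)_+^2+2c_k^2(\|g_k\|-t)_+^2 .
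$$

Since $\psi$ is concave and non-negative,

$$
\psi(t)-\psi(t-c_ku)\le\psi(u)-\psi((1-c_k)u)\le c_k\psi(\|g_k\|).
$$

As $g_k$ is independent of $(M_{k-1},Z_{k-1})$, the last term contributes at most

$$
C\Big(a_{k-1}\,\mathbf E\big[\exp(c_k\psi(\|g\|));\ c_k\|g\|>1\big]+c_k^2\Big)\exp(-\psi(t)). \tag{3.12}
$$

The hypothesis gives $\mathbf P(\|g\|\ge t+1)\le\Lambda'\exp(-\psi(t))$, and hence $\mathbf P(\|g\|\ge t)\le C\exp(-\psi(t))$ for all $t\ge0$. It follows that $\mathbf E[\exp(\frac23\psi(\|g\|))]\le C$. Now $c_k\le2^{-3/4}<\frac23$. By the inequalities of Hölder and Chebyshev, the expectation in (3.12) is at most

$$
C(\sigma^2c_k^2)^{1-3c_k/2}\le Cc_k^2 .
$$

Here we used that $\sigma^2\le\Lambda'$ and that $c^{-3c}$ is bounded on $(0,1]$.

Altogether, $1+a_k\le(1+C\gamma_k)(1+a_{k-1})$, so that $\sup_ka_k\le C$.

By (3.7), $(M_k-t)_+$ is a non-negative submartingale. Since $Z_k\ge1$, Doob's inequality gives (a).

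For the other two claims, replace $X_k$ by zero after the first time that $M_k>t+h$. Likewise, replace $\zeta_k$ by zero after the first time that $W_k>y$. This preserves (3.7) and admissibility, which are the only properties of these adapted sequences that we used. The bounds on $\mathbf E[Z_k]$ and $a_k$ therefore hold for the stopped processes. Markov's inequality and the limit $k\to\infty$ give (b) and (c). $\square$

## 4. Proof of main theorem

We prove sufficiency first. In that proof, $C$ depends only on the quantities listed in Theorem 2.1.

*Proof of Theorem 2.1, (ii) implies (i).* The map $s\mapsto G(\exp(s))$ is a convex increasing bijection from $[\ln(L(0)/\mu),\infty)$ onto $[0,\infty)$. Let $\psi$ be $\theta$ times its inverse. Then $\psi$ is continuous, concave, increasing and non-negative, and

$$
\exp\big(-\psi(G(n))\big)=n^{-\theta}\qquad\text{for }n\ge L(0)/\mu .
$$

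By (2.3) and the monotonicity of $G$, Lemma 3.4 applies with $\Lambda'=2\Lambda$. We use it with $\lambda=2/(\mu\eta)$.

Let $r_*=\max(1,\|w_1\|)$ and $C_0=3+7\mu\eta+\eta$. We first show that

$$
\mathbf E\big[(\|w^K\|-C_0\rho(K))_+^2\big]\le CK^{-\theta}\qquad\text{whenever }\rho(K)\ge r_*. \tag{4.1}
$$

Fix such a $K$ and write $R=(\|w^K\|-C_0\rho(K))_+$. For $m\ge0$, define $r_m$, $n_m$ and $b_m$ by

$$
\Gamma(r_m)=2^{-m}\Gamma(\rho(K)),\qquad n_m=L(r_m)/\mu,\qquad b_m=G(n_m)+r_m .
$$

All three sequences decrease. We have $r_0=\rho(K)$, $n_0=K$ and $r_mn_m=2^{-m}r_0K$. In particular, $r_m\le2r_{m+1}$ and $n_m\ge2^{-m}K$.

Let $m_*$ be the largest index with $r_m\ge r_*$. For $m\le m_*$, let $W^{(m)}$ be the variable given by Lemma 3.3 with $r=r_m$. We select the radius according to the size of $M$.

On $\{M>b_0\}$ we use (3.8) with $r=r_0$. It gives $R\le\eta(M-G(K))_++r_0W^{(0)}$. Parts (a) and (c) of Lemma 3.4, with $t=G(K)$ and $h=r_0$, then give

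$$
\mathbf E[R^2;\ M>b_0]\le CK^{-\theta}.
$$

On $\{M\le b_m\}$ we use (3.8) with $r=r_m$. Since $\ln(K/n_m)=m\ln2-\ln(r_0/r_m)$ and $r_m\ln(r_0/r_m)\le r_0$, we get

$$
R\le r_m\big(W^{(m)}-\mu\eta\,m\ln2\big)_+ .
$$

For $m<m_*$, part (c) with $t=G(n_{m+1})$ and $h=r_{m+1}$ shows that

$$
\mathbf E[R^2;\ b_{m+1}<M\le b_m]\le C\,\frac{r_m^2}{r_{m+1}^2}\,n_{m+1}^{-\theta}\,4^{-m}\le C\,2^{-m}K^{-\theta}.
$$

Finally, $r_{m_*}\le2r_*$ and $2^{-m_*}\le n_{m_*}/K\le C/K$. Part (b) therefore gives $\mathbf E[R^2;M\le b_{m_*}]\le CK^{-2}$. Summing over these events proves (4.1).

Now take $T$ from Lemma 3.2, and let $n$ be an integer with $\rho(n)\ge r_*$. Let $z^n$ be the projection of $w^n$ onto the ball of radius $C_0\rho(n)$ about $0$, and put $z^{k+1}=J_kz^k$ for $k\ge n$. By (3.2),

$$
\|w^{k+1}-z^{k+1}\|\le\|w^k-z^k-\alpha_kg_k\|.
$$

The noise $g_k$ has mean zero and is independent of $w^k-z^k$. Hence (4.1) gives

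$$
\mathbf E[\|w^{Tn}-z^{Tn}\|^2]\le Cn^{-\theta}+\sigma^2\sum_{k\ge n}\alpha_k^2\le Cn^{-\theta}.
$$

Apply Lemma 3.2 conditionally on $z^n$, and use $\|z^n\|\le\|w^n\|$. By Minkowski's inequality, $u_n=(n^\theta\,\mathbf E[\|w^n\|^2])^{1/2}$ satisfies

$$
u_{Tn}\le\tfrac12u_n+C. \tag{4.2}
$$

The same comparison with the sequence $z^k=0$ gives

$$
\mathbf E[\|w^k\|^2]\le\mathbf E[\|w^j\|^2]+\frac{2\eta^2\sigma^2}{j}\qquad\text{for all }k\ge j\ge1. \tag{4.3}
$$

Let $n_*$ be the first integer with $\rho(n_*)\ge r_*$. By (4.3), $u_k\le C$ for $k\le n_*$. By (4.2), $u_k\le C$ along the sequence $k=T^in_*$. Applying (4.3) once more covers the indices in between. $\square$

For the lower bound, we assign the curvature in each spherical shell to samples that are as rare as Assumption 1 permits.

*Proof of Theorem 2.2.* We use a new, increasing sequence of radii. Choose $r_0>0$ with $L(r_0)\ge4\mu$, and define $r_m$ by $\Gamma(r_m)=2^m\Gamma(r_0)$. Then $r_m\to\infty$, $r_{m+1}\le2r_m$ and $L(r_{m+1})\le2L(r_m)$. Set

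$$
\ell_m=r_{m+1}-r_m,\qquad h_m=\frac{\Gamma(r_m)}4,\qquad \pi_m=\frac{\mu\ell_m}{h_m}\le\frac{4\mu}{L(r_m)}\le1 .
$$

Let $\xi=(g,U)$, where $g\sim\nu$ and $U$ is independent of $g$ and uniform on $(0,1)$. Define

$$
\phi_U(r)=\mu\min(r,r_0)+\sum_{m\ge0}\mathbf 1_{\{U\le\pi_m\}}\,h_m\min\Big(1,\frac{(r-r_m)_+}{\ell_m}\Big)
$$

and

$$
f(w,\xi)=(g,w)+\int_0^{\|w\|}\phi_U(r)\,\mathrm dr. \tag{4.4}
$$

The function $\phi_U$ is continuous and non-decreasing with $\phi_U(0)=0$, so $f(\cdot,\xi)$ is convex and differentiable. Since $\mathbf E[\phi_U(r)]=\mu r$, we have $F(w)=\frac\mu2\|w\|^2$.

For $r\le r_0$ we have $\phi_U(r)=\mu r\le\Gamma(r)$. For $r_m\le r\le r_{m+1}$ we have $\phi_U(r)\le\mu r_0+2h_m\le\Gamma(r)$. Thus Assumption 1 is fulfilled.

For this problem, the scheme satisfies

$$
\|w^{k+1}\|+\alpha_k\phi_{U_k}(\|w^{k+1}\|)=\|w^k-\alpha_kg_k\| .
$$

The right-hand side is at least $\|w^k\|-\alpha_k(g_k,e_k)$. For $k=1$, it is also at least $\eta\|g_1\|-\|w_1\|$. Therefore, for $K\ge2$,

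$$
\|w^K\|\ge\eta\|g_1\|-\|w_1\|-\sum_{k=2}^{K-1}\alpha_k(g_k,e_k)-\sum_{k=1}^{K-1}\alpha_k\phi_{U_k}(\|w^{k+1}\|). \tag{4.5}
$$

Let $K$ be so large that $L(r_0)<32\mu K$, and let $l$ be the first index with $L(r_l)\ge32\mu K$. Put

$$
r=r_l,\qquad n=L(r)/\mu\in[32K,64K],\qquad k_m=2^{m-l}K .
$$

From here on, the constants are independent of $K$. We exclude three events.

The first is that some shell acts early, meaning that $U_k\le\pi_m$ for some $m$ and some $k\le\min(k_m,K)$. Its probability is at most

$$
K\sup_{m\ge l}\pi_m+\sum_{m<l}k_m\pi_m\le\frac{4K}n+\sum_{m<l}\frac{4K\ell_m}{nr}\le\frac14 .
$$

Outside this event, the last sum in (4.5) is at most

$$
Q=\mu\eta r_0(1+\ln K)+\sum_{k=1}^K\alpha_k\sum_{m:\,k_m<k}h_m\mathbf 1_{\{U_k\le\pi_m\}} .
$$

For $m<l$ and $u\in[r_m,r_{m+1}]$ we have $K/k_m\le2\Gamma(r)/\Gamma(u)$, so that

$$
\sum_{k_m<k\le K}\frac1k\le1+\ln\frac K{k_m}\le2+\ln\frac ru+\ln\frac{\mu n}{L(u)} .
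$$

For $u\le r_0$ we have $1+\ln K\le C+\ln(\mu n/L(u))$. Using $h_m\pi_m=\mu\ell_m$, $\int_0^r\ln(r/u)\,\mathrm du=r$ and (2.2), we obtain

$$
\mathbf E[Q]\le\eta G(n)+C\eta r .
$$

Since the $h_m$ double, the square of the inner sum in $Q$ is at most $4\sum_{m:\,k_m<k}h_m^2\mathbf 1_{\{U_k\le\pi_m\}}$. Moreover, $h_m/k_m=\mu rn/(4K)\le16\mu r$. By independence of the $U_k$,

$$
\operatorname{Var}(Q)\le4\eta^2\sum_{m<l}h_m^2\pi_m\sum_{k>k_m}\frac1{k^2}\le8\mu\eta^2\sum_{m<l}\frac{\ell_mh_m}{k_m}\le128\,\mu^2\eta^2r^2 .
$$

The second event is $Q>\mathbf E[Q]+23\mu\eta r$. By Chebyshev's inequality, it has probability at most $1/4$. Like the first event, it is independent of $g_1$.

The third event is that the martingale $\sum_{k=2}^{K-1}\alpha_k(g_k,e_k)$ exceeds $2\eta\sigma$. Given $g_1$, this sum has second moment at most $\eta^2\sigma^2$. The event therefore has conditional probability at most $1/4$.

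Since $r\ge r_0$, the terms $\|w_1\|$ and $2\eta\sigma$ are bounded by a multiple of $\eta r$. Thus, given $g_1$, (4.5) yields

$$
\|w^K\|\ge\eta\big(\|g_1\|-G(n)-C'r\big)
$$

with probability at least $1/4$. Finally, $\rho\ge r$ on $[n,\infty)$, so (2.2) gives

$$
G(n)+C'r\le G\big(n\exp(C'/\mu)\big)\le G(CK).
$$

This proves the theorem. $\square$

*Proof of Theorem 2.1, (i) implies (ii).* Apply (i) to the problem (4.4). Theorem 2.2 gives $\mathbf E[(\|g\|-G(Ck))_+^2]=O(k^{-\theta})$. Since $G$ is non-decreasing, (2.3) follows. $\square$

## 5. Examples

We now evaluate the criterion. We will use that, for $t\ge0$ and $h>0$,

$$
h^2\,\mathbf P(\|g\|>t+h)\le\mathbf E\big[(\|g\|-t)_+^2\big]=2\int_t^\infty(u-t)\,\mathbf P(\|g\|>u)\,\mathrm du. \tag{5.1}
$$

In the first two corollaries, $\nu$, $\theta$ and $\eta$ are as in Theorem 2.1.

**Corollary 5.1.** *Let $L(r)=L_0(1+r)^q$ with $q>0$ and $L_0\ge\mu$. Then statement (i) of Theorem 2.1 holds if and only if*

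$$
\mathbf P(\|g\|>t)=O(t^{-2-q\theta}).
$$

*Proof.* By (2.2), $G(n)\sim q\mu(\mu n/L_0)^{1/q}$. Hence (2.3) says that $\mathbf E[(\|g\|-t)_+^2]=O(t^{-q\theta})$. Now use (5.1) with $h=t$. $\square$

Suppose, for instance, that the tail of $\|g\|$ is of exact order $t^{-p}$ with $2<p<q+2$, and that $\eta>1/(2\mu)$. Then the error is $O(k^{-(p-2)/q})$ for every problem in the class. By Theorem 2.2, it has exactly this order for (4.4).

**Corollary 5.2.** *Suppose that $\ln L(r)\sim br^\beta$ and $-\ln\mathbf P(\|g\|>t)\sim a\,t^{\beta/(\beta+1)}$, where $a,b,\beta>0$. Put*

$$
a_*=b^{1/(\beta+1)}\Big(\frac{\beta+1}{\beta\mu}\Big)^{\beta/(\beta+1)} .
$$

*Then statement (i) of Theorem 2.1 holds if $a>\theta a_*$ and fails if $a<\theta a_*$.*

*Proof.* We have $\rho(n)\sim(b^{-1}\ln n)^{1/\beta}$, and so

$$
G(n)\sim\frac{\mu\beta}{\beta+1}\,b^{-1/\beta}(\ln n)^{(\beta+1)/\beta}.
$$

By (5.1), $-\ln\mathbf E[(\|g\|-t)_+^2]\sim a\,t^{\beta/(\beta+1)}$. Thus $\mathbf E[(\|g\|-G(k))_+^2]=k^{-a/a_*+o(1)}$. $\square$

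For $\beta=1$ we get $a_*=\sqrt{2b/\mu}$. The critical power $\beta/(\beta+1)$ stays below $1$ however large $\beta$ is, which suggests that exponential tails can withstand any growth. This is true, and no weaker condition suffices.

**Corollary 5.3.** *Let $\nu$ have mean zero and finite second moment, and let $g\sim\nu$.*

*(a) Suppose that $\mathbf E[\exp(c\|g\|)]<\infty$ for some $c>0$, and let $\eta>1/(2\mu)$. Then (1.1) holds for every $f$ with this noise that fulfills Assumption 1 for some growth function.*

*(b) Otherwise, there is such an $f$, with $F(w)=\frac\mu2\|w\|^2$, for which*

$$
\limsup_{k\to\infty}\ k^\theta\,\mathbf E\big[\|w^k-w^*\|^2\big]=\infty
$$

*for all $\theta>0$, $\eta>0$ and $w_1\in H$.*

*Proof.* For every growth function, $\rho(n)\to\infty$ and hence $G(k)/\ln k\to\infty$. In case (a) we have $\mathbf E[(\|g\|-t)_+^2]\le C\exp(-ct)$, so (2.3) holds with $\theta=1$.

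In case (b), there are $t_j\to\infty$ such that

$$
s_j:=-\ln\mathbf P(\|g\|>t_j+1)\le\frac{t_j}{\mu j^2}.
$$

Put $n_j=\exp(js_j)$, which tends to infinity, and choose a growth function with $L(j)\ge\mu n_j$ for all $j$. Then $\rho(n_j)\le j$, and so $G(n_j)\le\mu j^2s_j\le t_j$. By (5.1),

$$
\mathbf E\big[(\|g\|-G(n_j))_+^2\big]\ge\exp(-s_j)=n_j^{-1/j}.
$$

The claim follows from Theorem 2.2 with $k=\lfloor n_j/C\rfloor$. $\square$

**Remark 5.1.** The negative statements in these corollaries do not rely on the one-point form of the Lipschitz condition. On the ball of radius $R$, the gradient of (4.4) is Lipschitz continuous in the usual sense, with constant at most

$$
\max\big(\{\mu\}\cup\{h_m/\ell_m:\ r_m\le R\}\big).
$$

Here $4h_m/\ell_m$ is the mean slope of $\Gamma$ on $[r_m,r_{m+1}]$. For $L(r)=L_0(1+r)^q$, the constant is therefore at most $(1+q)L(R)$. For $L(r)=L_0\exp(br^\beta)$, it is at most $C(1+R^\beta)L(R)$. The parameters $q$, $b$ and $\beta$ are unchanged.

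## 6. Conclusions

When only the mean objective is strongly convex, the stability of stochastic proximal iteration does not by itself secure the rate $1/k$. The worst-case behaviour is decided by one comparison, between the noise at the minimizer and the function $G$ in (2.2). For polynomial growth, this shows that the pairing of degree $q$ with $q+2$ moments in [4] is the right one for merely convex samples, and that a weak moment is the exact condition. For faster growth, the requirement on the noise increases slowly and never exceeds one exponential moment.

Our results concern the step sizes $\eta/k$ and deterministic growth bounds, and the lower bound is a statement about this scheme rather than about all algorithms. We have not determined the corresponding criterion for more slowly decreasing steps or for unbounded random Lipschitz constants.
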